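# Limit Laws for the Iterated Puri–Rubin Transformation

Claude

*Autonomous unpublished manuscript*

> The power function distributions are the continuous fixed points of the Puri–Rubin transformation $\xi\mapsto\min(\xi/\xi',\xi'/\xi)$. We study the limits of its iterates under power normalization. For every tail index $\alpha>0$ we construct a new limit law, characterize it by an equation of Puri–Rubin type, and find its exact domain of attraction. When $\ln\xi$ has all moments and satisfies a weak Cramér condition, the normalized iterates converge to the uniform law along a set of density one, however irregular the tail may be. The moment condition is necessary, and the exceptional set cannot be removed.

## 1. Introduction

Behind a characterization by equality in law there is often a limit theorem. Pólya's characterization of the normal law describes the fixed points of $X\mapsto (X+X')/\sqrt2$. The iterates of this map obey the central limit theorem and, with other normalizations, lead to the stable laws. Here and below a prime denotes an independent copy.

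We develop such a theory for the family $\mathcal P$ of *power function distributions*, whose distribution functions are $t^\lambda$, $t\in(0,1)$, $\lambda>0$. The starting point is the result of Puri and Rubin [11]:

*A random variable $\xi$ with a continuous distribution on $(0,1)$ has the same law as $\min(\xi/\xi',\xi'/\xi)$ iff its distribution belongs to $\mathcal P$.*

Nikitin and Volkova [9] built two goodness-of-fit tests on the discrepancy between a law and its image under this transformation. Their efficiency calculations depend on its linearization at $\mathcal P$. We ask what the transformation does far from $\mathcal P$. Does repeated application carry an arbitrary alternative to the null family, and which other laws can attract it?

It is convenient to put $X=-\ln\xi$. The transformation becomes $TX=|X-X'|$, and $\mathcal P$ becomes the family of exponential laws. Starting from a non-degenerate $X_0\ge0$, let
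$$X_{n+1}\overset{d}{=}|X_n-X_n'|. \tag{1.1}$$
Dividing $X_n$ by $a_n$ corresponds to raising $\xi_n=e^{-X_n}$ to the power $1/a_n$.

The fixed points of $T$ are the exponential laws and certain lattice laws, see [11], [14], [12], and also [8]. Much less is known about the iterates. The closest work known to us is that of Teodorescu [15] on a continuous-time version of (1.1). From calculations for exponential polynomials, gamma densities and mixtures of exponentials, he argued that the limit is an exponential law selected by the decay rate of the initial tail. His analysis does not cover polynomial or irregular tails.

We prove two main results.

- **Theorem 3.1.** For every $\alpha>0$ exactly one law $D_\alpha$ with tail $\sim x^{-\alpha}$ satisfies $|Y-Y'|\overset d=2^{1/\alpha}Y$. It attracts precisely the laws whose tail is regularly varying with index $-\alpha$. In contrast with the stable laws for sums, the family does not stop at $\alpha=2$.
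- **Theorem 4.1.** Under a weak Cramér condition, $X_n/EX_n$ tends to the standard exponential law along a set of density one iff $X_0$ has finite moments of all orders. Neither a density nor any regularity of the tail is assumed.

The last section describes the limit laws that can occur under arbitrary normalization.

The contraction method [13] applies only when $\alpha<2$. To cover all $\alpha$ we show that the limit points are mixtures of exponential laws, and that on such mixtures $T$ obeys a comparison principle. The second theorem combines a martingale argument with a determinant inequality which keeps the iterates away from lattices. The facts on regular variation that we use can be found in [5, §1.5].

## 2. The iterates $X_n$

The map $T$ commutes with changes of scale and is continuous under weak convergence. Let $F_n$ be the law of $X_n$ and $S_n(x)=P(X_n>x)$. Let $Y_0,Y_1,\dots$ be independent, with $Y_k$ having the law $F_k$, and put $W_n=Y_0+\dots+Y_{n-1}$.

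For $x\ge0$ the events $\{X_k>x+X_k'\}$ and $\{X_k'>x+X_k\}$ are disjoint, so $S_{k+1}(x)=2ES_k(x+Y_k)$. By iteration,
$$S_{k+j}(x)=2^jE\,S_k(x+Y_k+\dots+Y_{k+j-1}),\qquad x\ge0. \tag{2.1}$$
A related inequality for Gilbreath arrays is used in [6, Proposition 2.1]. Taking $x=0$ we get
$$S_k(y_k+\dots+y_{k+j-1})\le(2/3)^j\quad\text{if }P(X_i\le y_i)\ge 3/4\text{ for all }i. \tag{2.2}$$

Let $p_n=P(X_n=0)$. For $n\ge1$ a non-zero atom of $X_n$ has mass at most $2p_n$, by the Cauchy–Schwarz inequality, and at most $1-p_n$. Its mass is therefore at most $2/3$. Since $p_{n+1}$ does not exceed the largest atom of $X_n$,
$$S_n(0)\ge q:=\min(S_1(0),1/3)>0,\qquad n\ge1. \tag{2.3}$$

In the rest of this section $EX_0^2<\infty$. Writing $\sigma_n^2=\operatorname{Var}X_n$, we have
$$EX_{n+1}^2=2\sigma_n^2,\qquad \sigma_{n+1}^2=2\sigma_n^2-(EX_{n+1})^2. \tag{2.4}$$

**Lemma 2.1.** *Let $V=V(X)$ be a square integrable $\mathbb R^d$-valued function of a real random variable $X$, and let $V_1=\operatorname{sign}(X-X')(V-V')$. Then*
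$$\det\operatorname{Cov}V_1\ge\frac{2^d}{3}\det\operatorname{Cov}V .$$

*Proof.* We may assume that $\Sigma=\operatorname{Cov}V$ is invertible. Put $u(x)=P(X<x)-P(X>x)$. If $X$ is the quantile transform of a uniform variable $U$, then $u(X)=E(2U-1\mid X)$. Hence $Eu(X)=0$ and $Eu^2(X)\le1/3$. The vector $b=E[u(X)V]$ therefore satisfies $b^\top\Sigma^{-1}b\le1/3$.

We have $EV_1=2b$ and $EV_1V_1^\top=2\Sigma$. Thus
$$\det\operatorname{Cov}V_1=\det(2\Sigma-4bb^\top)=2^d(1-2b^\top\Sigma^{-1}b)\det\Sigma ,$$
and the assertion follows. ∎

For $V=X$ this is the classical bound for Gini's mean difference in terms of the standard deviation. Together with (2.4) it gives
$$2/3\le\sigma_{n+1}^2/\sigma_n^2\le2,\qquad EX_{n+1}^2\le3\sigma_{n+1}^2. \tag{2.5}$$
Over many steps the variance can decrease only polynomially.

**Lemma 2.2.** *For $k\ge0$ and $j\ge1$ we have $\sigma_{k+j}^2\ge q\,\sigma_k^2/(54j^3)$.*

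*Proof.* Any variable $Y=|X-X'|$ satisfies
$$P(Y<2x)\le5P(Y<x),\qquad x>0. \tag{2.6}$$
Indeed, if $\pi_i=P(ix\le X<(i+1)x)$, then $P(Y<x)\ge\sum\pi_i^2$, while $P(Y<2x)\le\sum_{|i-l|\le2}\pi_i\pi_l$. (The sharp constant is found in [1].)

Let $k\ge1$, $W=Y_k+\dots+Y_{k+j-1}$ and $G(y)=P(W<y)$. Suppose that $0<x\le y/(2j+1)$. On the event $\{y-x\le W<y\}$ some summand $Y_i$ is at least $2x$, and then $r=y-(W-Y_i)>2x$. For a fixed $r>2x$, (2.6) gives $P(Y_i<r)\le5P(Y_i<r-x)$. Conditioning on the other summands and summing over $i$, we obtain $G(y)\le(5j+1)G(y-x)$.

By (2.1), $S_{k+j}(x)=2^jEG(X_k-x)$. Hence
$$EX_{k+j}^2=2^jE\int_0^\infty2xG(X_k-x)\,dx\ge\frac{2^jE[X_k^2G(X_k)]}{(2j+1)^2(5j+1)}\ge\frac{S_{k+j}(0)\,EX_k^2}{54j^3}.$$
The last step uses the positive correlation of the non-decreasing functions $x^2$ and $G(x)$. It remains to apply (2.3) and (2.4). ∎

## 3. Regularly varying tails

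In this section $\alpha>0$ is fixed and $c=2^{1/\alpha}$.

**Theorem 3.1.** *There is exactly one law $D_\alpha$ on $[0,\infty)$ such that*
$$|Y-Y'|\overset d=2^{1/\alpha}Y,\qquad P(Y>x)\sim x^{-\alpha},\quad x\to\infty. \tag{3.1}$$
*It is a mixture of exponential laws. For positive numbers $a_n$, the variables $X_n/a_n$ converge in law to $D_\alpha$ iff $S_0$ is regularly varying with index $-\alpha$ and $2^nS_0(a_n)\to1$.*

On the original scale, $\xi=e^{-Y}$ is a mixture of power function laws with $\min(\xi/\xi',\xi'/\xi)\overset d=\xi^{c}$.

We first study the limiting form of (2.1). Let $\mathcal S$ be the set of sequences $\mu=(\mu_k)_{k\in\mathbb Z}$ of laws on $[0,\infty)$ such that $T\mu_k=\mu_{k+1}$ and
$$\mu_k(x,\infty)=2^kE(x+V_k)^{-\alpha},\qquad x>0. \tag{3.2}$$
Here $V_k$ is the sum of independent variables with laws $\mu_j$, $j<k$. We give $\mathcal S$ the topology of coordinatewise weak convergence. The *shift*, which replaces $\mu_k$ by the image of $\mu_{k+1}$ under $x\mapsto x/c$, is a bijection of $\mathcal S$. Let $L_k$ be the Laplace transform of $\mu_k$, and put
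$$\Lambda(\lambda)=Ee^{-\lambda V_0}=\prod_{j<0}L_j(\lambda).$$

**Lemma 3.2.** *The set $\mathcal S$ is compact, and $\Lambda$ is continuous and positive on $\mathcal S\times[0,\infty)$. For every $p>0$ we have $\Lambda(\lambda)\le C_p\lambda^{-p}$ uniformly on $\mathcal S$. The law $\mu_0$ is a mixture of exponential laws whose rate has the density $\lambda^{\alpha-1}\Lambda(\lambda)/\Gamma(\alpha)$. In particular,*
$$\int_0^\infty\lambda^{\alpha-1}\Lambda(\lambda)\,d\lambda=\Gamma(\alpha). \tag{3.3}$$

*Proof.* By (3.2), $\mu_j(x,\infty)\le(x/c^j)^{-\alpha}$. So each coordinate is tight, and $\int x^\varepsilon\mu_j(dx)\le Cc^{j\varepsilon}$ for $\varepsilon=\min(1,\alpha/2)$. The series $V_k$ therefore converges in probability uniformly on $\mathcal S$. It follows that the defining relations pass to coordinatewise limits. This proves the first assertion.

By (3.2), $\mu_k$ has no atoms in $(0,\infty)$, so $\mu_{k+1}\{0\}=\mu_k\{0\}^2$. Hence
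$$P(V_k=0)=\mu_k\{0\}^{1/2+1/4+\cdots}=\mu_k\{0\}.$$
If this number were positive, the right-hand side of (3.2) would be unbounded as $x\to0$. Thus $\mu_k\{0\}=0$. The mixture representation and (3.3) now follow from
$$\Gamma(\alpha)(x+v)^{-\alpha}=\int_0^\infty\lambda^{\alpha-1}e^{-\lambda(x+v)}d\lambda .$$

By Dini's theorem, $L_0(\lambda)\to0$ uniformly on $\mathcal S$ as $\lambda\to\infty$. Applying shifts, for each $\delta\in(0,1)$ we find $\lambda_\delta$ such that $L_j(\lambda)\le\delta$ whenever $c^j\lambda\ge\lambda_\delta$. At least $\log_c(\lambda/\lambda_\delta)-1$ negative indices $j$ have this property. As $\delta$ is arbitrary, $\Lambda$ decays faster than any power. ∎

The next lemma is the main step. It uses a sliding argument, of the kind familiar for elliptic equations [4].

**Lemma 3.3.** *The set $\mathcal S$ has at most one element.*

*Proof.* Define $r_k(s)$, $s>0$, by
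$$-\frac{L_k'(s)}{L_k(s)}=\frac1{s+r_k(s)}. \tag{3.4}$$
For an exponential law this function is constant and equals the rate. If $w$ is the density of the rate of $\mu_0$, then
$$L_0(s)=\int\frac{\lambda\,w(\lambda)}{s+\lambda}\,d\lambda,\qquad -L_0'(s)=\int\frac{\lambda\,w(\lambda)}{(s+\lambda)^2}\,d\lambda .$$
Lemma 3.2 therefore gives
$$r_0(s)=\frac{\int_0^\infty\lambda^{\alpha+1}K_s(\lambda)\Lambda(\lambda)\,d\lambda}{\int_0^\infty\lambda^{\alpha}K_s(\lambda)\Lambda(\lambda)\,d\lambda},\qquad K_s(\lambda)=\Big(\frac{1+s}{\lambda+s}\Big)^2 . \tag{3.5}$$

Put $K_\infty=1$ and note that $K_s(\lambda)\le\max(1,\lambda^{-2})$. If $\alpha>1$, dominated convergence shows that $r_0$ is continuous and positive on $\mathcal S\times[0,\infty]$. If $\alpha\le1$, the same holds on $\mathcal S\times(0,\infty]$. In this case, as $s\to0$, the numerator in (3.5) tends to $\Gamma(\alpha)$, and the denominator is equivalent to the divergent quantity $\int_0^1\lambda^\alpha(\lambda+s)^{-2}d\lambda$. Consequently, uniformly on $\mathcal S$,
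$$r_0(s)\sim C_\alpha s^{1-\alpha}\quad(\alpha<1),\qquad r_0(s)\sim\frac1{\ln(1/s)}\quad(\alpha=1),\qquad s\to0. \tag{3.6}$$

For $\mu,\tilde\mu\in\mathcal S$ and $\kappa\ge1$ put
$$Q_\kappa(\mu,\tilde\mu,s)=\frac{\tilde r_0(s)}{\kappa\,r_0(s/\kappa)} .$$
This function extends continuously to $\kappa\in[1,\infty)$ and $(\mu,\tilde\mu,s)\in\mathcal S^2\times[0,\infty]$. When $\alpha\le1$, its value at $s=0$ is $\kappa^{-\alpha}$ by (3.6). Its maximum $M(\kappa)$ over $\mathcal S^2\times[0,\infty]$ is continuous in $\kappa$.

Uniformly on $\mathcal S\times(0,\infty)$, the function $r_0(s)$ is of exact order $1$, $(1+\ln_+(1/s))^{-1}$ or $\min(1,s)^{1-\alpha}$, according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. Hence $M(\kappa)\to0$ as $\kappa\to\infty$. Let $\kappa$ be the least number in $[1,\infty)$ with $M(\kappa)\le1$.

Suppose that $\kappa>1$. Then $Q_\kappa(\mu,\tilde\mu,s_0)=1$ for some $\mu,\tilde\mu,s_0$, where $s_0\ne0$ if $\alpha\le1$. Applying the inequality $M(\kappa)\le1$ to all shifts of this pair, we get
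$$\tilde r_j(s)\le\kappa\,r_j(s/\kappa),\qquad j\in\mathbb Z,\ s>0.$$
By (3.4) each ratio $\tilde L_j(\lambda)/L_j(\lambda/\kappa)$ is non-increasing. So is their product over $j<0$, which is $g(\lambda)=\tilde\Lambda(\lambda)/\Lambda(\lambda/\kappa)$.

By (3.5), $\kappa r_0(s_0/\kappa)$ is the mean of the probability density proportional to $\lambda^\alpha K_{s_0}(\lambda)\Lambda(\lambda/\kappa)$. The number $\tilde r_0(s_0)$ is the mean of the same density reweighted by $g$. Reweighting a positive density by a non-constant, continuous, non-increasing function strictly decreases its mean. The two means are equal, so $g$ is constant, and $g=g(0)=1$. But then (3.3), applied to $\tilde\Lambda$ and to $\Lambda$, gives $\kappa^\alpha=1$, a contradiction.

Thus $\kappa=1$, and $\tilde r_0\le r_0$ for every pair. By symmetry $\tilde r_0=r_0$, so $\tilde\mu_0=\mu_0$. The shifts give equality of the other coordinates. ∎

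*Proof of Theorem 3.1.* Put $H_n(x)=2^nS_0(a_nx)$. Both directions use the following observation. Suppose that $a_{n+1}/a_n\to c$ and $\sup_nE(X_n/a_n)^\varepsilon<\infty$ for some $\varepsilon\in(0,1]$. Then subadditivity of $x^\varepsilon$ gives, for some $\theta<1$,
$$E(W_m/a_n)^\varepsilon\le C\sum_{k<m}(a_k/a_n)^\varepsilon\le C'\theta^{\,n-m},\qquad m\le n. \tag{3.7}$$

*Sufficiency.* Let $S_0$ be regularly varying with index $-\alpha$, and let $H_n(1)\to1$. Then $a_{n+1}/a_n\to c$, and $H_n(x)\to x^{-\alpha}$ uniformly on each half-line $[x_0,\infty)$, $x_0>0$. By (2.1) and Potter's bound,
$$S_n(a_nx)\le H_n(x)\le Cx^{-\alpha/2},\qquad x\ge1,$$
so (3.7) holds.

Every subsequence has a further subsequence along which $X_{n+k}/a_n$ converges to some law $\mu_k$ for all $k\in\mathbb Z$. Clearly $T\mu_k=\mu_{k+1}$. By (3.7), $W_{n+k}/a_n\to V_k$ in law. Passing to the limit in
$$S_{n+k}(a_nx)=2^kE\,H_n(x+W_{n+k}/a_n),$$
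we obtain (3.2). Hence $\mu\in\mathcal S$.

A Pareto initial law now shows that $\mathcal S$ is non-empty. Let $D_\alpha$ be the coordinate $\mu_0$ of its only element. All subsequential limits coincide, so $X_n/a_n\to D_\alpha$.

The only element of $\mathcal S$ is fixed by the shift, which gives the equation in (3.1). The tail asymptotics follows from (3.2). If another law satisfies (3.1), take it as the initial law with $a_n=c^n$. The law of $X_n/a_n$ is then constant and converges to $D_\alpha$. This proves uniqueness.

*Necessity.* Let $X_n/a_n\to D_\alpha$, and write $\bar D$ for the tail of $D_\alpha$, which is continuous. By continuity of $T$ and convergence of types, $a_{n+1}/a_n\to c$. By tightness, (2.2) applies with $y_i=Ka_i$ for some $K$. It gives $P(X_k>KC^ja_k)\le(2/3)^j$ for all $j$ and $k$, with a fixed $C$. Thus (3.7) holds again.

Given $\delta\in(0,1)$, choose $K_1$ with $P(W_n\le K_1a_n)\ge1-\delta$ for all $n$. By (2.1),
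$$(1-\delta)H_n(x+K_1)\le S_n(a_nx)\le H_n(x).$$
Since $H_n(x)=2^jH_{n-j}(xa_n/a_{n-j})$, for each $x>0$ and all large $j$ we have
$$2^j\bar D(c^jx)\le\liminf_nH_n(x)\le\limsup_nH_n(x)\le\frac{2^j\bar D(c^jx-K_1)}{1-\delta}.$$
Letting $j\to\infty$ and then $\delta\to0$ gives $H_n(x)\to x^{-\alpha}$. By monotonicity the convergence is locally uniform. Together with $a_{n+1}/a_n\to c$, this gives $S_0(tx)/S_0(t)\to x^{-\alpha}$ as $t\to\infty$. ∎

For $\alpha>2$, equation (3.1) gives $EY^2/(EY)^2=2/(2-2^{2/\alpha})$. Write $Y=MZ$, with $Z$ standard exponential and independent of $M$. Then $EM^2/(EM)^2\to1$ as $\alpha\to\infty$. So, after normalization by the mean, the Puri–Rubin law is the limiting member of the new family.

## 4. Finite moments of all orders

A lattice law remains lattice under $T$, so an arithmetic assumption is needed. Let $\varphi$ be the characteristic function of $X_0$. We use the weak Cramér condition, cf. [3]:
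$$\liminf_{t\to\infty}t^p(1-|\varphi(t)|)>0\quad\text{for some }p\ge0. \tag{4.1}$$
It holds for every law with an absolutely continuous component. It also holds for every law with three atoms $x<y<z$ such that $(z-x)/(y-x)$ is irrational and not a Liouville number.

A sequence converges *in density* if it converges along a set of integers of natural density one. Equivalently, for each neighbourhood of the limit, the indices of the terms outside it have density zero.

**Theorem 4.1.** *Suppose that $EX_0<\infty$ and that (4.1) holds. The laws of $X_n/EX_n$ converge in density to the standard exponential law iff $EX_0^m<\infty$ for all $m>0$.*

On the original scale, the conclusion is that $\xi_n^{1/EX_n}$ becomes uniform on $(0,1)$.

In the lemmas below we assume (4.1) and the finiteness of all moments. Since $|X-X'|\le\max(X,X')$, we have $EX_n^m\le2^nEX_0^m$, whence $\sigma_n\le C_m2^{n/m}$ for every $m\ge2$. Combining this with Lemma 2.2, we get
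$$\ln\sigma_n=o(n). \tag{4.2}$$

For $B\ge1$, call an index $k$ *$B$-regular* if
$$\sigma_j^2\ge B^{-1}(9/10)^{k-j}\sigma_k^2\qquad\text{for all }0\le j\le k.$$
These indices play the role of the Pliss times [10] in hyperbolic dynamics.

**Lemma 4.2.** *The upper density of the indices that are not $B$-regular tends to zero as $B\to\infty$.*

*Proof.* Put $x_k=\ln\sigma_k^2$ and $\gamma=\ln(10/9)$, and fix $\varepsilon>0$. By Lemma 2.2, for large $B$ we have $x_{k+j}-x_k\ge-\varepsilon\gamma j-\ln B$ for all $j,k\ge0$.

An irregular index $k$ is the right end of an interval $(j,k]$ with $x_k-x_j>\gamma(k-j)+\ln B$. Take such an interval for the largest irregular $k\le N$, then for the largest irregular index not exceeding $j$, and so on. We get $m$ disjoint intervals, of total length $\ell$, which cover all irregular indices up to $N$. Summing the increments over these intervals and over the at most $m+1$ gaps gives
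$$x_N-x_0\ge\gamma\ell-\varepsilon\gamma N-\ln B .$$
By (4.2), $\ell\le\varepsilon N+o(N)$. ∎

Let $\|y\|$ be the distance from $y$ to the nearest integer. We measure closeness to a lattice by
$$A(X,t)=\min_\theta E\|tX-\theta\|^2 .$$
From $1-\cos2\pi y\le2\pi^2\|y\|^2$ it follows that $2\pi^2A(X_0,t)\ge1-|\varphi(2\pi t)|$. Condition (4.1) implies that $|\varphi(t)|<1$ for $t\ne0$. Hence, for some $b_0>0$,
$$A(X_0,t)\ge b_0\min(t^2,t^{-p}),\qquad t>0. \tag{4.3}$$
The next lemma traces closeness to a lattice backwards in time, allowing a small change of the span.

**Lemma 4.3.** *There is an absolute constant $\delta_0>0$ with the following property. Let $0<\operatorname{Var}X<\infty$ and $\delta=A(TX,t)\le\delta_0$. Then for some $t_*$*
$$|t_*-t|\le4\sqrt{\delta/\operatorname{Var}X},\qquad A(X,t_*)\operatorname{Var}X\le\tfrac45\,\delta\operatorname{Var}TX .$$

*Proof.* Choose $\theta\in[-1/2,1/2]$ with $E\|t|X-X'|-\theta\|^2=\delta$. Among the three distances $d_1,d_2,d_3$ between three independent copies of $X$, one is the sum of the other two. Hence $|\theta|\le\sum_i\|td_i-\theta\|$, and so $|\theta|\le3\sqrt\delta$. It follows that $E\|t(X-X')\|^2\le16\delta$.

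Fixing a suitable value of $X'$, we find $\theta_0$ and a function $\eta=\eta(X)$ such that
$$\eta\equiv tX-\theta_0\pmod 1,\qquad|\eta|\le1/2,\qquad E\eta^2\le16\delta.$$
The variable $\zeta=\operatorname{sign}(X-X')(\eta-\eta')$ is congruent to $t|X-X'|$. Thus $z=\zeta-\theta$ satisfies $E\|z\|^2=\delta$.

For small $\delta$ we have $|\theta|\le1/6$ and $z^2-\|z\|^2=(2|z|-1)_+$. This difference vanishes unless $\max(|\eta|,|\eta'|)\ge1/6$, and it never exceeds $2\min(|\eta|,|\eta'|)+2|\theta|$. Its expectation is therefore at most
$$4P(|\eta|\ge1/6)\,(E|\eta|+|\theta|)=O(\delta^{3/2}).$$
So $\operatorname{Var}\zeta\le Ez^2\le\frac{16}{15}\delta$ if $\delta_0$ is small.

Put $\tau=\operatorname{Cov}(\eta,X)/\operatorname{Var}X$ and $t_*=t-\tau$. The first assertion follows from the Cauchy–Schwarz inequality. Since $t_*X-\theta_0\equiv\eta-\tau X$, we have $A(X,t_*)\le\operatorname{Var}(\eta-\tau X)$. Lemma 2.1 with $V=(X,\eta)$ now gives
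$$A(X,t_*)\operatorname{Var}X\le\det\operatorname{Cov}(X,\eta)\le\tfrac34\det\operatorname{Cov}(TX,\zeta)\le\tfrac34\operatorname{Var}TX\,\operatorname{Var}\zeta ,$$
which proves the second assertion. ∎

**Lemma 4.4.** *For fixed $B$, every limit law of $X_k/\sigma_k$ along $B$-regular indices $k\to\infty$ has a non-zero continuous component.*

*Proof.* Fix $\tau\ge1$ and $0<\beta\le\delta_0/B$. Suppose that $k$ is $B$-regular and that $A(X_k,t_k)<\beta$ for $t_k=\tau/\sigma_k$. Repeated use of Lemma 4.3 produces $t_{k-1},\dots,t_0$ with
$$A(X_j,t_j)\le(4/5)^{k-j}\beta\,\sigma_k^2/\sigma_j^2\le B\beta(8/9)^{k-j}.$$
The right-hand side is at most $\delta_0$, so each step is permitted. Moreover,
$$|t_{j-1}-t_j|\le5B\sqrt\beta\,(80/81)^{(k-j)/2}/\sigma_k .$$
Choose $\beta=\beta(B)$ so small that these bounds sum to at most $1/(2\sigma_k)$. Then $t_0\sigma_k\in[\tau/2,3\tau/2]$, and $\ln t_0=o(k)$ by (4.2). For large $k$ the inequality $A(X_0,t_0)\le\delta_0(8/9)^k$ contradicts (4.3).

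Consequently any limit $X_*$ satisfies $E\|\tau X_*\|^2\ge\beta$ for all $\tau\ge1$. If $X_*$ were purely atomic, Dirichlet's theorem on simultaneous approximation, applied to finitely many atoms carrying almost all the mass, would make this expectation arbitrarily small. ∎

Let $\|\cdot\|_2$ be the norm of $L^2((0,\infty),e^{-x}dx)$. In this space consider the compact set $\mathcal E=\{e^{-\lambda x}:0\le\lambda\le\infty\}$, where $\lambda=\infty$ gives the zero function. The next two lemmas form an approximate, time-inhomogeneous version of the probabilistic approach to the integrated Cauchy equation, cf. [7], [2].

**Lemma 4.5.** *Let laws $\nu_i$ on $[0,\infty)$ converge weakly to a law $\nu$ whose continuous component charges every interval $(0,\delta)$. Let $\rho_i\ge0$ be non-increasing functions with $\int\rho_i\,d\nu_i=1$, and put $R_i(x)=\int\rho_i(x+y)\,\nu_i(dy)$. If*
$$\iint|\rho_i(x+y)-\rho_i(y)R_i(x)|\,e^{-x}dx\,\nu_i(dy)\to0, \tag{4.4}$$
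*then the distance from $R_i$ to $\mathcal E$ tends to zero.*

*Proof.* We have $R_i\le\min(1,\rho_i)$. Also $\rho_i(y)\le1/\nu_i[0,y]$, which is eventually bounded for each $y>0$. By Helly's theorem we may assume that $\rho_i\to\rho$ and $R_i\to R$ at continuity points, where $\rho$ and $R$ are finite, non-increasing and right-continuous on $(0,\infty)$. If $R=0$ there is nothing to prove. Otherwise $\rho(0+)>0$.

Skorokhod's representation and Fatou's lemma show that, for $\nu$-almost every continuity point $y>0$ of $\rho$,
$$\rho(x+y)=\rho(y)R(x)$$
for almost all $x$. By right-continuity this holds for all $x>0$. The assumption on $\nu$ provides arbitrarily small $y$ with this property.

Letting $y\to0$ through such points gives $\rho(0+)<\infty$ and $\rho=\rho(0+)R$. Thus $R(0+)=1$ and $R(x+y)=R(x)R(y)$. By monotonicity,
$$R(y)^{\lfloor x/y\rfloor+1}\le R(x)\le R(y)^{\lfloor x/y\rfloor}.$$
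Let $y\to0$ along a sequence on which $-y^{-1}\ln R(y)$ has a limit $\lambda\in[0,\infty]$. We obtain $R(x)=e^{-\lambda x}$. ∎

**Lemma 4.6.** *Fix $B$. Suppose that $X_{n_i}/\ell_i$ converges in law, and that the number $N_i$ of $B$-regular indices $j\le n_i-2$ with $|\ln(\sigma_j/\ell_i)|\le1$ tends to infinity. Then the limit is the law of $MZ$, where $Z$ is standard exponential and $M\ge0$ is independent of $Z$.*

*Proof.* Write $n=n_i$, and for each $i$ rescale the whole sequence so that $\ell_i=1$. Define a Markov chain $U_n,U_{n-1},\dots,U_0$ starting at $U_n=0$. Given $U_{k+1}=u$, let $U_k-u$ have the law
$$\rho(y)F_k(dy),\qquad\rho(y)=2S_k(u+y)/S_{k+1}(u).$$
This is a probability law by (2.1), and $S_k(U_k)>0$ almost surely. Put
$$R_k(x)=S_k(U_k+x)/S_k(U_k).$$
When $U_k-U_{k+1}=y$ we have $R_k(x)=\rho(x+y)/\rho(y)$. By (2.1), $R_{k+1}(x)=\int\rho(x+y)F_k(dy)$. Hence $R_n,R_{n-1},\dots,R_0$ is a martingale with values in the unit ball of our Hilbert space, and
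$$\sum_kE\|R_k-R_{k+1}\|_2^2\le1 .$$

Among the later half of the $N_i$ given indices, choose $j$ such that $k=j+1$ satisfies $E\|R_k-R_{k+1}\|_2^2\le2/N_i$. Then $j\to\infty$ as $i\to\infty$. By (2.5) and Lemma 4.4, along a subsequence $F_j$ converges to a law with a non-zero continuous component $\omega$. The image of $\omega\otimes\omega$ under $|x-x'|$ is continuous and charges every interval $(0,\delta)$. So the laws $F_k=TF_j$ satisfy the assumption of Lemma 4.5.

For the random function $\rho$ of step $k$, the integral in (4.4) equals
$$E\Big[\int_0^\infty|R_k(x)-R_{k+1}(x)|\,e^{-x}dx\ \Big|\ U_{k+1}\Big].$$
Its expectation is at most $\sqrt{2/N_i}$. Lemma 4.5 applies to every subsequence and every choice of realizations along which this integral tends to zero. Hence the distance from $R_{k+1}$ to $\mathcal E$ tends to zero in probability.

Now $S_n=S_n(0)\,ER_{k+1}$ and $0\in\mathcal E$. The limiting tail therefore belongs to the closed convex hull of $\mathcal E$. It equals $\int e^{-\lambda x}\pi(d\lambda)$ for a probability measure $\pi$ on $[0,\infty]$. As the tail vanishes at infinity, $\pi\{0\}=0$, and we take $M=1/\lambda$. ∎

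*Proof of Theorem 4.1. Sufficiency.* The variable $X_n/\sigma_{n-1}$ has second moment $2$. Let $d_n$ be the Lévy distance from its law to the compact set $\mathcal M$ of laws of $MZ$ with $EM^2\le1$.

Fix $B$ and $\varepsilon>0$, and divide the indices into classes according to the value of $\lfloor\ln\sigma_k\rfloor$. By Lemma 4.6, tightness and Fatou's lemma, there is $m$ such that $d_{k+1}\le\varepsilon$ whenever $k$ is preceded by at least $m$ $B$-regular indices of its own class. By (4.2) only $o(N)$ classes occur up to time $N$. So $d_{k+1}\le\varepsilon$ for all but $o(N)$ of the $B$-regular indices $k\le N$. Lemma 4.2 now shows that $d_n\to0$ in density.

It remains to exclude proper mixtures. Put $b_n=EX_n/\sigma_{n-1}$. By (2.4),
$$u_n:=\ln(\sigma_n^2/\sigma_{n-1}^2)=\ln(2-b_n^2).$$
The mean is continuous on laws with bounded second moment. On $\mathcal M$ it is at most $1$, with equality only for $M\equiv1$. Hence the negative part of $u_n$ tends to zero in density.

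The sequence $u_n$ is bounded by (2.5), and its Cesàro means tend to zero by (4.2). Therefore $N^{-1}\sum_{n\le N}|u_n|\to0$, and $b_n\to1$ in density. Along a set of density one we thus have both $d_n\to0$ and $b_n\to1$. Along this set the standard exponential law is the only limit point of $X_n/\sigma_{n-1}$, and hence of $X_n/EX_n$.

*Necessity.* Put $m_n=EX_n$. Along a set of density one, both $X_{n+1}/m_{n+1}$ and $X_{n+1}/m_n=T(X_n/m_n)$ converge to the standard exponential law. So $m_{n+1}/m_n\to1$ in density. Since always $m_{n+1}\le2m_n$, we get $\limsup n^{-1}\ln m_n\le0$.

Apply (2.2) with $y_i=4m_i$. For every $\varepsilon>0$ it gives $S_0(e^{\varepsilon n})\le(2/3)^n$ for large $n$. Thus all moments of $X_0$ are finite. ∎

Two examples show that neither the exceptional set nor the arithmetic assumption can be omitted.

**First example.** Let $X_0=MZ$, where $P(M=2^j)$ is proportional to $2^{-j^2}$, $j\ge0$. This law has a density and all moments. By (2.1), $X_n$ is a mixture of the same exponential laws, with weights
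$$w_{n+1}(j)=2w_n(j)\,E\exp(-2^{-j}X_n).$$
Suppose that the full sequence $X_n/a_n$ converges to an exponential law. The continuity theorem for Laplace transforms then gives $w_n(j_n)\to1$ for some $j_n$. Since $w_{n+1}\le2w_n$, the index $j_n$ is eventually constant. This is impossible, because $w_n(j+1)/w_n(j)$ is non-decreasing in $n$. So no normalization removes the exceptional set.

**Second example.** Let $X_0$ be uniform on $\{0,\theta,1\}$, $0<\theta<1$. If $\theta$ is rational with denominator $b$, then (2.1), (2.3) and Chernoff's bound with $s=b\ln16$ give
$$q2^{-n}\le P(W_n<1)\le e^s\prod_{k<n}\big(P(X_k=0)+\tfrac1{16}\big).$$
Hence, for large $n$, at least half of the indices $k<n$ satisfy $P(X_k<0.01\,EX_k)>1/16$. For fixed $n$ this property defines an open set of values of $\theta$. By Baire's theorem it holds for infinitely many $n$ when $\theta$ lies in a residual set, and then convergence in density fails. Thus (4.1) cannot be replaced by the assumption that $X_0$ is non-lattice.

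## 5. Limit laws under arbitrary normalization

We now show that the only other limit laws are the lattice fixed points and log-periodic relatives of $D_\alpha$. For $c>1$, let $\mathcal H_c$ be the set of positive, non-increasing, right-continuous functions on $(0,\infty)$ with $H(x)=2H(cx)$. Each of them is the product of $x^{-\alpha}$, $\alpha=1/\log_2c$, and a periodic function of $\ln x$.

**Theorem 5.1.** *A non-degenerate law is a limit of $X_n/a_n$ for some $X_0$ and $a_n>0$ iff it solves $TY\overset d=cY$ for some $c\ge1$. If $c>1$, then*
$$2^nP(Y>c^nx)\uparrow H(x),\qquad x>0, \tag{5.1}$$
*for some $H\in\mathcal H_c$, and every $H\in\mathcal H_c$ occurs. The function $H$ determines the law if it is a constant multiple of $x^{-\alpha}$, and also if $c>\sqrt2$.*

*Proof.* By convergence of types a limit law solves the equation with some $c>0$. Conversely, a solution is the limit of its own normalized iterates. Take it as the initial law, so that $X_n\overset d=c^nY$, and write $S$ for its tail. By (2.2), for some $y>0$,
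$$S\big(y(1+c+\dots+c^{j-1})\big)\le(2/3)^j .$$
If $c<1$, then $Y$ is bounded, and $\sigma_n=c^n\sigma_0$ contradicts Lemma 2.2.

If $c>1$, then $Y$ has a moment of some positive order, so $W_n/c^n$ is tight. Since $S(x)\le2S(cx)$, the sequence in (5.1) is non-decreasing. By (2.1),
$$1\ge2^nS(c^n(x+K))\,P(W_n\le Kc^n),$$
so its limit $H$ is finite for large arguments. The limit satisfies $H(x)=2H(cx)$ and $H\ge S$, hence it is finite and positive everywhere. It is right-continuous as an increasing limit of tails.

To prove existence, take $H\in\mathcal H_c$. Let $P_0,P_1,\dots$ be independent with tail $\min(1,H)$, and put $V=\sum_{i\ge1}c^{-i}P_i$. Consider the set of laws on $[0,\infty)$ whose tails satisfy
$$EH(x+V)\le S(x)\le H(x),\qquad x>0. \tag{5.2}$$
It is convex and weakly compact. By (2.1) and the identity $(P_0+V)/c\overset d=V$, it is invariant under $T/c$.

This set contains the law of $P_0$. Indeed, for $X_0=P_0$ each $X_k$ is stochastically smaller than $c^kP_0$, and (2.1) gives $1\ge E\min(2^n,H(x+V))$ for all $n$. The Schauder–Tychonoff theorem now provides a fixed point of $T/c$, and (5.2) implies (5.1).

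Uniqueness for a pure power follows from Theorem 3.1. Finally, let $c>\sqrt2$, so that $\alpha<2$, and let $Y,\tilde Y$ be solutions with the same $H$. Couple them through their quantile functions. The upper quantiles of $c^{-n}Y$ and $c^{-n}\tilde Y$ at level $2^{-n}v$ increase to a common limit, which is at most $Cv^{-1/\alpha}$. By dominated convergence, for each $K>0$,
$$2^nE\big(\min(c^{-n}Y,K)-\min(c^{-n}\tilde Y,K)\big)^2\to0 .$$
One application of $T$ at most doubles the mean square distance of a coupled pair. So the $n$-th iterates of the truncated variables are asymptotically equal. Each is a function of $2^n$ independent copies, and the truncation changes it with probability at most $H(K)$. Without truncation the iterates have the laws of $Y$ and $\tilde Y$. Letting $n\to\infty$ and then $K\to\infty$ gives $Y\overset d=\tilde Y$. ∎

*Table 1. Non-degenerate solutions of $|Y-Y'|\overset d=cY$.*

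| Factor | Solutions |
|---|---|
| $c<1$ | none |
| $c=1$ | the exponential and lattice laws of Puri and Rubin |
| $1<c\le\sqrt2$ | at least one for each $H\in\mathcal H_c$, exactly one for a pure power |
| $c>\sqrt2$ | exactly one for each $H\in\mathcal H_c$ |

We have not proved uniqueness when $1<c\le\sqrt2$ and the periodic factor is non-constant.

These results also describe the discrepancy $\sup_x|S_{n+1}(x)-S_n(x)|$, which the Kolmogorov type statistic of [9] estimates when it is applied to a sample from the law of $\xi_n$. If $X_0$ has all moments and satisfies (4.1), the discrepancy tends to zero in density. If the tail of $X_0$ is regularly varying with index $-\alpha<0$, it tends to a positive constant that depends only on $\alpha$.
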